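# Repetitions and the Approximability of Inferring a Tree from Partial Walks

Claude

*Autonomous unpublished manuscript*

**Abstract**

The tree inference from partial walks asks for a smallest edge-colored tree in which every string of a given set can be read along some walk. Each string folds into a tree of its own. Let $r$ be the largest number of leaves of these trees, and $e$ the largest exponent of a repetition along a simple path in one of them. We give a deterministic polynomial-time algorithm with approximation ratio $O(\min\{e,\,re^{1-1/r}\}\log^2 n)$, where $n$ is the total length of the strings. In particular, the ratio is $O(\log^2 n)$ when $e$ is bounded. We then show that, for every fixed $r\ge2$, the power $1-1/r$ is optimal even with three colors. For every sufficiently large constant bound $E$ on $e$, the ratio $E^{1-1/r-\varepsilon}$ is NP-hard to achieve. Moreover, no polynomial-time algorithm has ratio $e^{1-1/r-\varepsilon}\log^{O(1)}n$ unless $\mathrm{NP}\subseteq\mathrm{DTIME}(n^{O(\log\log n)})$.

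## 1. Introduction

Moving along the edges of an undirected edge-colored graph and recording their colors produces a string, called a trace. Aslam and Rivest [2] posed the problem of recovering a smallest graph from a trace, and solved it for linear chains and cycles. Raghavan [20] proved NP-completeness for every degree bound of at least 3, and Narisada et al. [17] obtained a linear-time algorithm for linear chains.

Maruyama and Miyano [14] turned to trees of unbounded degree. They showed that the smallest tree $st(x)$ for a single string $x$ is found by folding adjacent edges of equal color. For a set $S$ of strings, the problem is called the *tree inference from partial walks*, and they proved it NP-complete and MAXSNP-hard. For the corresponding problem on linear chains they obtained ratio 3. Their guarantee for trees, however, concerns only the number of edges saved, and it deteriorates linearly with $|S|$. We know of no later algorithm for this problem with a guarantee on the size of the tree.

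This paper asks which feature of the strings makes a small tree hard to find. The answer is the presence of high powers $uu\cdots u$. Let $e$ be the largest exponent of a repetition along a simple path in one of the trees $st(x)$, and let $r$ be the largest number of leaves of such a tree. We achieve the ratio
$$O\big(\min\{e,\ re^{1-1/r}\}\log^2 n\big)$$
over any alphabet, where $n$ is the total length of the strings. Thus, if the strings come from a properly colored tree whose simple paths have bounded exponent, the ratio is $O(\log^2 n)$, however often the walks turn back. If no string has two equal adjacent letters, then $r=2$ and the ratio is $O(\sqrt e\log^2 n)$.

We next prove that the powers $1/2,2/3,3/4,\ldots$ cannot be lowered. For fixed $r$ and every large constant bound $E$ on $e$, the ratio $E^{1-1/r-\varepsilon}$ is NP-hard to achieve. Unless $\mathrm{NP}\subseteq\mathrm{DTIME}(n^{O(\log\log n)})$, the power cannot be lowered even in exchange for an arbitrary polylogarithmic factor. Under this assumption the best power of $e$ is therefore exactly $1-1/r$. We do not determine whether the logarithmic factors are necessary.

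Related problems behave differently. Periodic strings are the delicate case for shortest superstrings, but a constant ratio is still possible there [3]. A rooted supertree problem also admits a constant ratio [1]. For the smallest union of translates of given sets of integers, which resembles our problem on a periodic line, Nicolas and Böcker [18] proved APX-hardness.

Our algorithm rounds a linear program with two tools from string algorithms. One is the locally consistent sampling of Kociumaka et al. [13] and Kempa and Kociumaka [10]. The other is an $r$-fold version of difference covers [4]. The lower bound starts from the 2-to-1 Games Theorem [5, 12]. It follows the long-code method of Khot et al. [11] and adapts the product argument of Dinur and Steurer [6] to $r$-th moments.

Section 2 fixes notation, and Section 3 gives the algorithm. Section 4 proves hardness for a problem of covering by translates, and Section 5 transfers it to trees.

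## 2. Preliminaries

Logarithms have base 2, and $[t]=\{1,\ldots,t\}$. The smallest period of a nonempty string $w$ is denoted by $per(w)$, and its *exponent* is $|w|/per(w)$. We use the theorem of Fine and Wilf [7]: a string with periods $p,p'$ and length at least $p+p'$ has period $\gcd(p,p')$.

A *partial walk* may repeat edges and need not use all of them. A *path* always means a simple path with a direction. Its length $|P|$ is its number of edges, and its *label* is its string of colors. A tree *realizes* $S$ if every string of $S$ is the trace of a partial walk in it. We study the following problem.

**Instance:** A finite nonempty set $S$ of nonempty strings over an alphabet $\Sigma$, of total length $n$.

**Problem:** Find a tree realizing $S$ with the minimum number $opt(S)$ of edges.

A string is *reduced* if no two adjacent letters are equal. The reduced strings form a group $\Gamma$ under concatenation followed by cancellation of pairs $aa$. We regard $\Gamma$ as an infinite tree in which $\gamma$ and $\gamma a$ are joined by an edge of color $a$. Left multiplication preserves this colored tree, and $\gamma T$ is called a *translate* of a subtree $T$.

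The walk with trace $x$ that starts at the identity covers a subtree $st(x)$. This is the folded tree of [14], and an undirected version of Munn's tree [16].

**Fact 1.**

1. A subtree of $\Gamma$ realizes $S$ if and only if it contains a translate of $st(x)$ for every $x\in S$.
2. Some subtree of $\Gamma$ with $opt(S)$ edges realizes $S$.

The first part holds because a partial walk in $\Gamma$ is determined by its start and its trace. For the second, fix a vertex of an optimal tree, and map each vertex to the reduced label of the path leading to it.

**Definition.** We write $e(S)$ for the largest exponent of the label of a path in a tree $st(x)$ with $x\in S$, and $r(S)$ for the largest number of leaves of such a tree.

If all strings of $S$ are reduced, then $r(S)=2$ and $e(S)$ is the largest exponent of a substring.

## 3. Inferring a small tree from partial walks

In this section let $e=e(S)$, $r=r(S)$, $\rho=\min\{e,re^{1-1/r}\}$ and $N=opt(S)+1$. Note that $2\le N\le n+1$.

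**Theorem 1.** A tree realizing $S$ with $O(\rho N\log^2N)$ edges can be found in deterministic polynomial time. The implied constant is absolute.

Let $T_1,\ldots,T_m$ be the trees $st(x)$, and let $T^*\subseteq\Gamma$ be an optimal tree. The algorithm chooses a root $z_i\in T_i$ for each $i$ and returns $\bigcup_i z_i^{-1}T_i$. This tree realizes $S$. Taking inverses shows that its number of vertices is the size of
$$Z=\{t^{-1}z_i : i\in[m],\ t\in T_i\}.$$
We think of $t^{-1}z_i$ as the position of the root seen from $t$.

Consider the following linear program. Its variables are a probability distribution $y_i$ on the vertices of each $T_i$, and a nonnegative weight $\mu(w)$ for each of the $O(n^2)$ elements $w=t^{-1}z$ that occur below. Elsewhere $\mu$ is zero.
$$\text{minimize } |\mu|=\sum_w\mu(w)\quad\text{subject to}\quad y_i(z)\le\mu(t^{-1}z)\quad(i\in[m],\ t,z\in T_i).\tag{1}$$

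**Lemma 1.** The optimum of (1) is at most $N(1+\log N)$.

*Proof.* Fix a translate of each $T_i$ in $T^*$. Remove from $T^*$ a vertex that leaves components of at most half its size, and continue recursively in the components. Root each $T_i$ at the first vertex $c$ removed from its translate. If $C$ is the component from which $c$ was removed, then $z_i^{-1}T_i\subseteq c^{-1}C$. The sizes of all these components sum to at most $N(1+\log N)$, which therefore bounds $|Z|$. Let $y_i$ be concentrated at $z_i$, and let $\mu$ be the indicator of $Z$. □

Fix an optimal solution of (1). It has $|\mu|\ge1$. Root $\Gamma$ at the identity. As long as possible, select a deepest vertex whose remaining subtree has $\mu$-mass at least $1/6$, and delete that subtree. The selected vertices form a nonempty set $\Lambda_0$ of size at most $6|\mu|$, and every component of $\Gamma-\Lambda_0$ has mass less than $1/6$.

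Let $H$ be the smallest subtree containing $\Lambda_0$. Let $\Lambda$ consist of $\Lambda_0$ and the vertices of degree at least 3 in $H$, so that $|\Lambda|\le12|\mu|$. We call its elements *landmarks*. They divide $H$ into $|\Lambda|-1$ paths, called *segments*, whose inner vertices have degree 2 in $H$ and are not landmarks.

Choose $c_i\in T_i$ so that every component of $T_i-c_i$ has $y_i$-mass at most $1/2$. Call an edge of $T_i$ *balanced* if each of its two sides has $y_i$-mass greater than $1/3$. Every edge between $c_i$ and a balanced edge is balanced, and no three balanced edges share a vertex. Hence $c_i$ and the balanced edges form a path $Q_i$, possibly of length zero. We direct it arbitrarily.

**Lemma 2.** For every $t\in T_i$, the path $t^{-1}Q_i$ lies in $H$ and contains a landmark.

*Proof.* Translate $T_i,y_i,c_i,Q_i$ by $t^{-1}$, and call the results $T,y,c,Q$. Then $y\le\mu$ by (1).

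For $v\in Q$, every component of $T-v$ has $y$-mass at most $2/3$. Suppose $v\notin H$. The complement of the component of $\Gamma-v$ containing $H$ is connected and avoids $\Lambda_0$, so its mass is less than $1/6$. Some component of $T-v$ then has $y$-mass greater than $5/6$, a contradiction.

Suppose now that $Q$ contains no landmark. It then lies in the interior of a segment. Deleting the first and last edges of that segment splits $\Gamma$ into three parts. The middle part contains $c$ and no landmark, so its mass is less than $1/6$. Each outer part has $y$-mass at most $1/2$ by the choice of $c$. Hence each has $y$-mass greater than $1/3$. The deleted edges are therefore balanced and belong to $Q$, a contradiction. □

We shall choose $z_i$ on $Q_i$ so that only a few positions in each segment are ever used.

**Definition.** A path with label $w$ is *periodic* if $per(w)\le|w|/8$, and *aperiodic* otherwise. An *end piece of order $j$* consists of the first or the last $\min\{|\sigma|,2^{j+4}\}$ edges of a segment $\sigma$, taken in either direction.

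There are at most $4|\Lambda|$ end pieces of each order. The next lemma is a version of the sampling in [10, 13].

**Lemma 3.** Let $j\ge1$ and $2^j\le n$. In polynomial time one can construct a rule that assigns to every aperiodic path $W$ of length $2^j$ an aperiodic subpath $s(W)$, of half the length and the same direction, such that:

1. The position of $s(W)$ in $W$ depends only on the label of $W$.
2. As $W$ ranges over such subpaths of the end pieces of order $j$, only $O(|\Lambda|)$ distinct paths $s(W)$ occur.

*Proof.* Put $\ell=2^{j-1}$, and call a subpath of length $\ell$ a *window*. Suppose two periodic windows of a path start at distance at most $\ell/2$. By the theorem of Fine and Wilf they have the same smallest period. Their union has this period too, so all windows between them are periodic. In particular, an aperiodic path $W$ of length $2\ell$ has an aperiodic window.

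Fix a linear order on strings of length $\ell$. If $W$ has a periodic window, let $s(W)$ be its first aperiodic window that is a shift by one of a periodic window of $W$. For any path $W$ of length $2\ell$ without periodic windows, let $s(W)$ be the first window with the least label.

Consider an end piece. Its length is at most $32\ell$, so its periodic windows form $O(1)$ intervals. The first case thus selects $O(1)$ windows, and the paths $W$ of the second case form $O(1)$ intervals.

Two consecutive paths of the second case have $\ell+2$ windows together. They select different windows only if the least label among these is the label of the first or the last window. Equal aperiodic labels start more than $\ell/8$ apart, so at least $\ell/8$ distinct labels occur. For a random order, this event has probability at most $16/\ell$. The expected number of such events over all end pieces is therefore $O(|\Lambda|)$.

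Each event says that the least member of a given set is one of at most two given members. Its probability is easy to compute when an initial part of the order is fixed. Hence conditional expectations give a suitable order on the labels occurring in the end pieces. All other labels may follow in lexicographic order. □

For an aperiodic path $W$ of length $2^j$, let $z(W)$ be the first vertex of the edge $s^j(W)$. Then $z(\gamma W)=\gamma z(W)$, and $z(W)=z(s(W))$ if $j\ge1$. Let $Y$ be the set of all $z(W)$, where $2^j<N$ and $W$ is an aperiodic subpath of length $2^j$ of an end piece of order $j$. Lemma 3 gives
$$|Y|=O(|\Lambda|\log N).\tag{2}$$

On a periodic path, labels cannot distinguish positions that are a period apart. There we use the following sets. For $k\ge0$, let $D_k$ consist of the integers $a$ such that, for some $i\in\{0,\ldots,r-1\}$, the bits of $a\bmod 2^{kr}$ in positions $i,i+r,\ldots,i+(k-1)r$ are all zero. Thus $\mathbb Z=D_0\supseteq D_1\supseteq\cdots$.

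**Lemma 4.** Any $2^{kr}$ consecutive integers include at most $r2^{k(r-1)}$ members of $D_k$. For any integers $a_0,\ldots,a_{r-1}$, they include an integer $a$ with $a-a_i\in D_k$ for all $i$.

*Proof.* The first assertion is a union bound. For the second, choose the bits of $a\bmod2^{kr}$ from the lowest upward. Choose bit $b$ so that bit $b$ of $a-a_{b\bmod r}$ becomes zero. □

Let $P\subseteq T_i$ be a periodic path with smallest period $p$. Let $u$ be the lexicographically least rotation of its first $p$ letters; it is not a proper power. The *axis* $A$ of $P$ is the two-way infinite path in $\Gamma$ that extends $P$ and has label $\cdots uuu\cdots$.

Number the occurrences of $u$ on $A$ consecutively. Let $W_a$ be the subpath of $A$ that starts at occurrence $a$ and whose length is the power of 2 in $[2p,4p)$. All $W_a$ have the same label. Its smallest period is $p$, so they are aperiodic. We call $z(W_a)$ *mark number $a$*. Consecutive marks are $p$ edges apart. For $t\in\Gamma$, let $a(t)$ be the number of the last mark at or before the vertex of $A$ nearest to $t$.

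The function $a(t)$ is constant on each component of $T_i-A$, and each component contains a leaf of $T_i$. So it takes at most $r$ values on $T_i-A$. Let $k$ be the largest integer with $2^{kr}\le|P|/(2p)$. By Lemma 4 there is an $a$ such that
$$W_a\text{ starts in the first half of }P,\qquad a-a(t)\in D_k\ \text{ for all }t\in T_i-A.\tag{3}$$
Since $|W_a|<4p\le|P|/2$, we have $W_a\subseteq P$.

```
begin
    solve (1); compute the segments and the rules of Lemma 3;
    for i := 1 to m
        if Q_i has no edge then z_i := c_i
        else
            P := the longest prefix of Q_i whose length is a power of 2;
            if P is aperiodic then W := P
            else W := a path W_a satisfying (3) endif;
            z_i := z(W)
        endif
    end;
    return the union of the trees z_i^(-1) T_i
end;
```

Algorithm: ROOT-AND-MERGE

*Proof of Theorem 1.* Every step takes polynomial time, so it remains to bound $|Z|$. Fix a pair $(i,t)$ with $t\in T_i$, and put $\zeta=t^{-1}z_i$. Translate all objects associated with $T_i$ by $t^{-1}$, writing $Q,P,W,A$ for the results. The vertex $t$ is now the identity. If $Q$ has no edge, then $\zeta\in\Lambda$ by Lemma 2. Assume otherwise.

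We use the following observation. If a path in $H$ meets a segment and contains a landmark, then it contains an end of that segment.

*Case 1: $W$ is not contained in a segment.* Let $W'$ be the first of $W,s(W),s^2(W),\ldots$ that is contained in a segment. It exists, since the last of these is an edge of $H$. Its predecessor has length $2|W'|$ and contains a landmark. Hence $W'$ lies in an end piece of order $\log|W'|$, and $\zeta=z(W')\in Y$.

*Case 2: $W$ is contained in a segment, and $P$ is aperiodic.* Then $|Q|<2|W|$, and $Q$ contains a landmark. Again $\zeta\in Y$.

*Case 3: $W$ is contained in a segment $\sigma$, and $P$ is periodic with smallest period $p$.* The path $R=P\cap\sigma$ lies within the first or the last $2|R|$ edges of $\sigma$. This is clear if $R$ contains an end of $\sigma$. Otherwise $R=P$, and it follows from $|Q|<2|P|$. If $|R|\le16p$, then $2|R|\le16|W|$, and once more $\zeta\in Y$.

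Only the pairs of Case 3 with $|R|>16p$ remain.

**Claim 1.** The remaining pairs with $t\notin A$ give $O(\rho|\Lambda|\log N)$ values of $\zeta$.

*Proof.* Let $2^h\le|R|<2^{h+1}$, so that $p<2^{h-3}$. The path $R$ lies within $2^{h+2}$ edges of an end of $\sigma$. Divide these edges into at most eight blocks of length at most $2^{h-1}$. The *type* of the pair records $\sigma$, this end, the direction of $R$, the number $h$, and the block containing the first edge of $R$. There are $O(|\Lambda|\log N)$ types.

Two paths $R$ of the same type overlap in at least $2^{h-1}$ edges, which exceeds the sum of their periods. By the theorem of Fine and Wilf, they have the same smallest period and the same axis. The type therefore determines the marks. Number them so that $a(\cdot)$ vanishes at the identity.

Put $\nu=2^h/p$. Then $8<\nu\le e$, and all values $\zeta$ of this type lie among at most $4\nu+1$ consecutive marks. Let $k_0$ be the largest integer with $2^{k_0r}\le\nu/2$. Since $|P|\ge2^h$, condition (3) puts the number of the mark $\zeta$ in $D_k\subseteq D_{k_0}$. By Lemma 4, the number of possible values is at most
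$$(4\nu+1+2^{k_0r})\,r2^{-k_0}=O(r\nu^{1-1/r}).$$
It is also at most $4\nu+1$, and hence it is $O(\rho)$. □

**Claim 2.** The remaining pairs with $t\in A$ give $O(N\log N)$ values of $\zeta$.

*Proof.* For each string $u$ that defines one of these axes, let $L_u$ be the greatest length of a path in $T^*$ whose label is a substring of $uuu\cdots$. Then $L_u\ge8|u|$. The element $\zeta$ is determined by $u$ and the signed distance along $A$ from the chosen mark to $t$. This distance has absolute value at most $L_u$. So it suffices to show that $\sum_uL_u=O(N\log N)$.

Root $T^*$. A path of length $L_u$ as above has a part of length at least $L_u/2$ that joins a vertex to one of its ancestors. Let $u$ charge those vertices of this part that have at least $3|u|$ of its edges above them. It charges at least $L_u/8$ vertices.

Suppose $u$ and $u'$ charge the same vertex, with $|u|\le|u'|<2|u|$. The label of the $3|u|$ edges above that vertex has periods $|u|$ and $|u'|$. Since $u'$ is not a proper power, the theorem of Fine and Wilf gives $|u'|=|u|$. So $u'$ is the least rotation of $u$ or of its reversal. Thus a vertex is charged at most twice for each value of $\lfloor\log|u|\rfloor$. □

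By (2), the two claims and Lemma 1,
$$|Z|=O(\rho|\mu|\log N+N\log N)=O(\rho N\log^2N).$$
This proves Theorem 1. □

## 4. Covering by translates

We now isolate the difficulty of choosing positions on a periodic line. The notation of Section 3 is no longer in force.

**Definition.** An *$(r,q,k)$-system* consists of a finite set on which the group $\mathbb Z_q^k$ acts freely, and a nonempty family of $r$-tuples of its elements, called *tests*. A subset $C$ is a *cover* if, for every test $(\xi_1,\ldots,\xi_r)$, some $g\in\mathbb Z_q^k$ satisfies $\xi_i+g\in C$ for all $i$. The *cost* of $C$ is $|C|$ divided by the number of orbits.

**Theorem 2.** Fix $r\ge2$, $\eta>0$ and an integer $q$ that is sufficiently large in terms of $r$ and $\eta$. Given a 3-CNF formula $\Phi$ and an integer $k\ge1$, one can construct an $(r,q,k)$-system in time $|\Phi|^{O(k)}$ such that:

1. If $\Phi$ is satisfiable, some cover has cost at most $q^{\eta k}$.
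2. If $\Phi$ is unsatisfiable, every cover has cost at least $q^{(1-1/r-\eta)k}$.

A *2-to-1 game* has a biregular bipartite graph with sides $U,V$, label sets $\mathcal L_U,\mathcal L_V$, and a 2-to-1 map $\pi_f$ from $\mathcal L_U$ onto $\mathcal L_V$ for each edge $f=(u,v)$. A labeling satisfies $f$ if $\pi_f$ sends the label of $u$ to that of $v$. We use the 2-to-1 Games Theorem [5, 12] in the form stated in [9, Theorem 2.1].

**Fact 2.** For every $\delta>0$ there is a polynomial-time reduction from 3SAT to 2-to-1 games with label sets of bounded size, with the following properties. For a satisfiable formula, some labeling satisfies all edges at the vertices of a set $U'\subseteq U$ with $|U'|\ge(1-\delta)|U|$. For an unsatisfiable formula, no labeling satisfies more than a $\delta$ fraction of the edges.

Finite sets carry the uniform measure, and $\|F\|_p=(\mathbb E|F|^p)^{1/p}$. Fix an orthonormal basis $\chi_0=1,\chi_1,\ldots$ of the real functions on a finite set $\Omega$. A function $F$ on $\Omega^R$ expands in the products $\prod_{b\in R}\chi_{\alpha_b}(x_b)$. The degree of such a product is the number of nonzero $\alpha_b$. We write $F^{=i}$ and $F^{\le D}$ for the parts of degree $i$ and of degree at most $D$.

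The *influence* $\mathrm{Inf}_b(F)$ is the sum of the squared coefficients with $\alpha_b\ne0$. Its square root is a seminorm, and $\sum_b\mathrm{Inf}_b(F^{\le D})\le D\|F\|_2^2$. Let $\widetilde F$ be obtained from $F$ by replacing the $\chi_\alpha(x_b)$ with $\alpha\neq0$ by independent standard Gaussians.

**Fact 3.** The following statements hold uniformly in $R$.

1. For every $\Omega$ and $0<\theta<1$ there is $p\in(1,2)$ such that $\sum_i\theta^i\|F^{=i}\|_2^2\le\|F\|_p^2$ for all $F$.
2. If $F$ has degree at most $i$ and $s\ge2$, then $\|\widetilde F\|_s\le s^{i/2}\|F\|_2$.
3. Fix $\Omega$, $D$ and an even $s$. If $F$ has degree at most $D$, $\|F\|_2\le1$ and all influences at most $\tau$, then $|\mathbb EF^s-\mathbb E\widetilde F^s|$ tends to zero with $\tau$, uniformly in $F$.

The first two statements are hypercontractive inequalities [19, Chapters 10 and 11]. The third is the invariance principle [15], applied to a smooth truncation of $x^s$. The truncation error is uniformly small because hypercontractivity bounds both $2s$-th moments.

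For $F:\Omega^R\to\mathbb R$ and an integer $t$, define $BF:\Omega^{R\times[t]}\to\mathbb R$ by
$$(BF)(z)=\mathbb E_{j:R\to[t]}\,F\big((z_{b,j(b)})_{b\in R}\big).$$

**Lemma 5.** For integers $r\ge2$ and $d\ge1$ there is a constant $K$ with the following property. For all integers $q\ge2$ and $t\ge\max\{8r,q^{2/d}\}$ and every finite $\Omega$, there are $D$ and $\tau>0$, independent of $R$, such that every $F\ge0$ on $\Omega^R$ with
$$\|F\|_r\le1,\qquad\|F\|_1\le1/q,\qquad\max_b\mathrm{Inf}_b(F^{\le D})\le\tau$$
satisfies $\|BF\|_r\le K/q$.

*Proof.* The operator $B$ replaces each $\chi_\alpha(x_b)$ with $\alpha\ne0$ by an average of $t$ independent copies. It therefore preserves degrees and multiplies the 2-norm of the part of degree $i$ by $t^{-i/2}$. Put $g=BF$, $h=g^{\le D}$ and $s=2r$. All influences of $h$ are at most $\tau$, and $\|h\|_2\le1$.

By Fact 3(1) with $\theta=1/t$, there is $p\in(1,2)$ such that $\|BF'\|_2\le\|F'\|_p$ for all $F'$. Jensen's inequality gives $g^{r/p}\le B(F^{r/p})$. Hence $\|g\|_{r'}\le1$, where $r'=2r/p\in(r,s)$.

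By Fact 3(2) and the assumptions on $t$,
$$\|\widetilde h\|_s\le(d+1)s^{d/2}\|h\|_2+\sum_{i>d}(s/t)^{i/2}\le(d+1)s^{d/2}\|h\|_2+s^{d/2}/q.$$
Put $K_1=(d+2)s^{d/2}$. For any $D$, Fact 3(3) lets us choose $\tau$ so small that
$$\|h\|_s\le K_1(\|h\|_2+1/q).\tag{4}$$

It follows that $\|g-h\|_{r'}\le1+2K_1$. We also have $\|g-h\|_2\le t^{-D/2}$. Since $2\le r<r'$, and neither $K_1$ nor $r'$ depends on $D$, Hölder's inequality gives $\|g-h\|_r\le1/q$ for large $D$. Fix such a $D$, and then fix $\tau$.

Now $\|h\|_1\le2/q$, and $\|h\|_2\le\|h\|_1^{1/3}\|h\|_4^{2/3}$. By (4), the number $x=q\|h\|_s$ satisfies $x\le K_1(2x^{2/3}+1)$, so $x\le(3K_1)^3$. The lemma follows with $K=(3K_1)^3+1$. □

*Proof of Theorem 2.* Put $d=\lceil4r/\eta\rceil$, and take $K$ from Lemma 5. Put
$$t=\max\{8r,\lceil q^{2/d}\rceil\},\qquad I=[2]\times[t],\qquad\Omega=\mathbb Z_q^{I^{r-1}}.$$
Since $q$ is large, $q^\eta$ exceeds both $(2t)^{r-1}+1$ and $4r(K+1)$. Take $D,\tau$ from Lemma 5, and put $\ell=4D/\tau$. Apply Fact 2 to $\Phi$ with $\delta\le1/q$ so small that
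$$(4\ell/\sqrt\tau)(2\delta)^{1/r}\le q^{-r}.\tag{5}$$

Let $R=\mathcal L_V\times[2]$. For each edge $f$, choose a bijection $\hat\pi_f:\mathcal L_U\to R$ whose first component is $\pi_f$. Let $X=U\times\Omega^{\mathcal L_U}$. The group $\mathbb Z_q$ acts freely on $X$ by adding a constant to all entries. A *basic test* is generated as follows.

1. Choose $v\in V$ uniformly, and choose an independent uniform array $Z_c\in\mathbb Z_q^{I^r}$ for each $c\in\mathcal L_V$.
2. For $i\in[r]$, define $Z^i\in\Omega^{R\times[t]}$ by letting $Z^i_{(c,\iota),j}$ be the slice of $Z_c$ whose $i$-th index is $(\iota,j)$.
3. Independently for each $i$, choose a uniform edge $f_i=(u_i,v)$ at $v$ and a uniform map $j_i:R\to[t]$. Put $w_i=(Z^i_{b,j_i(b)})_{b\in R}$ and $\xi_i=(u_i,w_i\circ\hat\pi_{f_i})$.

Each $Z^i$ is uniform, and each $\xi_i$ is uniform in $X$. Our system lives on $X^k$. Its tests are all possible outcomes of $k$ independent basic tests, combined coordinatewise. They can be listed in time $|\Phi|^{O(k)}$.

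Suppose $\Phi$ is satisfiable. Take the labeling of Fact 2, and write $a(u)$ for the label of $u\in U'$. Let
$$C=\{(u,x)\in X: u\notin U'\text{ or the array }x_{a(u)}\text{ has a zero entry}\}.$$
In a basic test, the arrays indexed by $a(u_i)$ with $u_i\in U'$ are slices of the same array $Z_c$, where $c$ is the label of $v$. They fix different indices, so they share an entry. Subtracting this entry moves the whole test into $C$. Hence $C^k$ is a cover, and its cost is at most $(\delta q+(2t)^{r-1})^k\le q^{\eta k}$.

From now on, suppose $\Phi$ is unsatisfiable. For a function $F$ on $X$, define a function $AF$ on $Y=V\times\Omega^{R\times[t]}$ by
$$(AF)(v,\cdot)=B\bar F_v,\qquad\bar F_v(w)=\mathbb E_{f=(u,v)}F(u,w\circ\hat\pi_f),$$
where $f$ is a uniform edge at $v$. Given the choices in step 1, the expectation of $F(\xi_i)$ is $(AF)(v,Z^i)$.

**Claim 3.** Let $F_\omega\ge0$ be functions on $X$, indexed by a finite set. Suppose that $\mathbb E_\omega\big(\sum_{\xi\in O}F_\omega(\xi)\big)^r\le1$ for every orbit $O$. Then $\mathbb E_\omega\|AF_\omega\|_r^r\le((K+1)/q)^r$.

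*Proof.* Let $n_u(\omega)^r$ be the average of $(\sum_{\xi\in O}F_\omega(\xi))^r$ over the orbits in $\{u\}\times\Omega^{\mathcal L_U}$. Put $n_v(\omega)=\mathbb E_{f=(u,v)}n_u(\omega)$. Then $\mathbb E_\omega n_u^r\le1$ and $\mathbb E_\omega n_v^r\le1$. For a fixed $\omega$, writing $F=F_\omega$, we have
$$\|F(u,\cdot)\|_r\le n_u,\quad\|F(u,\cdot)\|_1\le n_u/q,\quad\|\bar F_v\|_r\le n_v,\quad\|\bar F_v\|_1\le n_v/q.$$

Call $(v,\omega)$ *bad* if $\mathrm{Inf}_b(\bar F_v^{\le D})>\tau n_v^2$ for some $b$. Let $b_v(\omega)$ be such a $b$ for bad pairs, and arbitrary otherwise. We apply Lemma 5 to the pairs that are not bad, and use $\|B\bar F_v\|_r\le n_v$ for the others. This gives
$$\mathbb E_\omega\|AF_\omega\|_r^r\le(K/q)^r+\beta,\qquad\beta=\mathbb E_{v,\omega}[\mathbf 1_{\rm bad}\,n_v^r].$$
It suffices to prove $\beta\le q^{-r}$.

Let $J_u(\omega)$ be the set of labels $a$ with $\mathrm{Inf}_a(F(u,\cdot)^{\le D})>\tau n_u^2/4$. It has at most $\ell$ elements. The square root of this influence is at most $n_u$ for every label, and at most $\sqrt\tau\,n_u/2$ outside $J_u$. So, for a bad pair, the triangle inequality gives
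$$\tfrac12\sqrt\tau\,n_v\le\mathbb E_{f=(u,v)}\big[n_u\,\mathbf 1\{b_v\in\hat\pi_f(J_u)\}\big].$$
Multiply by $n_v^{r-1}$ and average. By choosing a random member of each nonempty $J_u(\omega)$, we see that there are labels $a_u(\omega)$ with
$$\beta\le(2\ell/\sqrt\tau)\,\mathbb E_{f,\omega}[M_f\,n_un_v^{r-1}],$$
where $M_f(\omega)$ is the indicator of $\hat\pi_f(a_u(\omega))=b_v(\omega)$.

We have $n_un_v^{r-1}\le\min(n_u,n_v)\max(n_u,n_v)^{r-1}$ and $\mathbb E_\omega\max(n_u,n_v)^r\le2$. Hölder's inequality yields
$$\beta\le(4\ell/\sqrt\tau)\,\gamma^{1/r},\qquad\gamma=\mathbb E_{f,\omega}[M_f\min(n_u,n_v)^r].$$

We bound $\gamma$ by correlated sampling [8]. Draw independent uniform pairs $(\omega_1,h_1),(\omega_2,h_2),\ldots$, where $h_i$ ranges from 0 to a number exceeding all values $n_u^r$ and $n_v^r$. Each vertex $w\in U\cup V$ takes the first pair with $h_i<n_w(\omega_i)^r$. It then uses the label $a_w(\omega_i)$ if $w\in U$, and the first component of $b_w(\omega_i)$ if $w\in V$. A vertex with $n_w\equiv0$ uses any label.

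For an edge $f$ with $n_u,n_v$ not both identically zero, consider the first pair accepted by either end. It is accepted by both ends and has $M_f=1$ with probability
$$\frac{\mathbb E_\omega[M_f\min(n_u,n_v)^r]}{\mathbb E_\omega\max(n_u,n_v)^r}.$$
The labeling thus satisfies an expected fraction of at least $\gamma/2$ of the edges. Hence $\gamma\le2\delta$, and (5) gives $\beta\le q^{-r}$. □

**Claim 4.** If $F\ge0$ on $X^k$ has sum at most 1 on every orbit, then $\|A^{\otimes k}F\|_r\le((K+1)/q)^k$.

*Proof.* We use induction, the case $k=0$ being trivial. For $\omega\in Y^{k-1}$ and $\xi\in X$, put $F_\omega(\xi)=(A^{\otimes(k-1)}F(\xi,\cdot))(\omega)$. For an orbit $O\subseteq X$, the function $\sum_{\xi\in O}F(\xi,\cdot)$ has sum at most 1 on every orbit of $X^{k-1}$. Hence
$$\mathbb E_\omega\Big(\sum_{\xi\in O}F_\omega(\xi)\Big)^r\le((K+1)/q)^{r(k-1)}.$$
Rescale the functions $F_\omega$ and apply Claim 3. □

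Let $C$ be a cover of cost $c$. Obtain $C'$ by discarding the orbits that contain more than $2rc$ points of $C$. These make up at most a $1/(2r)$ fraction of all orbits. So, with probability at least $1/2$, a random test avoids them and has a translate in $C'$.

Given the choices in step 1 of all $k$ basic tests, the $r$ members of the test are independent. Hölder's inequality and Claim 4 therefore give
$$\frac12\le\sum_{g\in\mathbb Z_q^k}\big\|A^{\otimes k}\mathbf 1_{C'-g}\big\|_r^r\le q^k(2rc)^r\Big(\frac{K+1}q\Big)^{kr}.$$
Thus $c\ge\frac1{4r}\big(q^{1-1/r}/(K+1)\big)^k\ge q^{(1-1/r-\eta)k}$. This proves Theorem 2. □

## 5. Inapproximabilities

We now show that the power of $e(S)$ in Theorem 1 is optimal.

**Theorem 3.** Fix $r\ge2$ and $0<\varepsilon<1/2$. Consider the tree inference from partial walks over three colors, restricted to sets $S$ with $r(S)\le r$.

1. For every sufficiently large constant $E$, it is NP-hard to approximate within $E^{1-1/r-\varepsilon}$ on instances with $e(S)\le E$.
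2. Unless $\mathrm{NP}\subseteq\mathrm{DTIME}(n^{O(\log\log n)})$, no polynomial-time algorithm has ratio $O(e(S)^{1-1/r-\varepsilon}\log^cn)$ for any constant $c$.

For $r=2$, both statements hold for sets of reduced strings.

We represent each orbit by a long string of bounded exponent, and each group element by a position on the line $0101\cdots$.

**Lemma 6.** Let an $(r,q,k)$-system be given, let $\kappa$ be the minimum size of a cover, and put $M=(2q)^k$. In time polynomial in $M$ and the size of the system, one can construct an integer $L$ and a set $S$ of strings over $\{0,1,\#\}$ such that $r(S)=r$, $e(S)\le rM+18$ and
$$2^{-k-3}L\kappa\le opt(S)+1\le r2^{k+1}L\kappa.$$
If $r=2$, the strings are reduced.

*Proof.* Let $\mathcal O$ be the set of orbits, and identify the underlying set with $\mathcal O\times\mathbb Z_q^k$. Put $L'=\max\{64,M,|\mathcal O|\}$ and $b=\lceil\log(|\mathcal O|L')\rceil$. Take a binary de Bruijn string of order $b$, in which no substring of length $b$ occurs twice. Give the orbits disjoint substrings of it, each of length $L'$.

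Let $\theta_1\theta_2\cdots$ be the Thue–Morse sequence, which contains no cube. If the orbit $O$ receives $d_1\cdots d_{L'}$, its *tag* is the reduced string
$$[O]=\prod_{j=1}^{L'}\#01\#\theta_j\#d_j,$$
of length $L=7L'$. As in the encoding used for linear chains in [14], the substring $01$ occurs at only one position modulo the block length.

Put $\lambda=7(b+1)$. Then $L\ge4\lambda$. A substring of length $\lambda$ reveals the block boundaries and at least $b$ consecutive bits $d_j$. It therefore determines its tag and its position in that tag.

Every substring of a tag has exponent at most 9. Indeed, let $p$ be its smallest period. If its length is less than $p+8$, the bound holds. Otherwise it contains two occurrences of $01$ at distance $p$, so 7 divides $p$. Its length is then less than $3p$, since the Thue–Morse sequence has no cube.

For $h\in\{0,\ldots,2q-1\}^k$, put $\varphi(h)=\sum_jh_j(2q)^{j-1}<M$. We represent elements of $\mathbb Z_q$ by $0,\ldots,q-1$. Call the vertex $(01)^a\in\Gamma$ *site $a$*.

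For a test $((O_1,c_1),\ldots,(O_r,c_r))$, attach a path with label $[O_i]$ at site $(i-1)M+\varphi(c_i)$ for each $i$, and join these $r$ distinct sites along the line. The result is a subtree of $\Gamma$ with $r$ leaves. Put into $S$ the trace of a tour around it, or its end-to-end label if $r=2$.

A path in this tree consists of at most two pieces of tags and one piece of the line. If its label has period $p$, these pieces have lengths at most $9p$, $9p$ and $rMp$. Hence $e(S)\le rM+18$.

For the upper bound, let $C$ be a cover of size $\kappa$. Take the line from site 0 to site $rM-1$. For every $(O,c)\in C$, every $i\in[r]$, and each of the $2^k$ vectors $h\in\{0,\ldots,2q-1\}^k$ congruent to $c$ modulo $q$, attach $[O]$ at site $(i-1)M+\varphi(h)$. If $g$ moves a test into $C$, then the tree of that test, shifted by $\varphi(g)$ sites, occurs in this tree. The number of vertices is at most $2rM+r2^kL\kappa\le r2^{k+1}L\kappa$.

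For the lower bound, let $T^*\subseteq\Gamma$ be optimal, and root it. An *occurrence* is a pair $(O,\gamma)$ such that the path from $\gamma$ with label $[O]$ lies in $T^*$. Such a path has a part of length at least $L/2$ that joins a vertex to one of its ancestors. Let the occurrence charge those vertices of this part that have $\lambda$ of its edges above them. It charges at least $L/4$ vertices.

The $\lambda$ edges above a vertex, together with a direction, determine the occurrence. Each vertex is thus charged at most twice, and there are at most $8(opt(S)+1)/L$ occurrences.

Choose a representative $\gamma_0$ of each left coset of the infinite cyclic group generated by $01$. For $\gamma=\gamma_0(01)^a$, let $\psi(\gamma)\in\mathbb Z_q^k$ consist of the base-$2q$ digits of $a\bmod M$, each reduced modulo $q$. Define
$$C=\{(O,\psi(\gamma)-v):(O,\gamma)\text{ is an occurrence},\ v\in\{0,1\}^k\}.$$
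For each test, $T^*$ contains a translate of its tree, say by $\gamma$. The tag $[O_i]$ then occurs at $\gamma_i=\gamma(01)^{(i-1)M+\varphi(c_i)}$. Addition in base $2q$ gives
$$\psi(\gamma_i)=\psi(\gamma)+c_i+v_i,$$
where $v_i\in\{0,1\}^k$ records the carries. So $\psi(\gamma)$ moves the test into $C$. Hence $C$ is a cover, and $\kappa\le2^{k+3}(opt(S)+1)/L$. □

*Proof of Theorem 3.* Put $\alpha=1-1/r-\varepsilon$ and $\eta=\varepsilon/4$. Apply Theorem 2 and then Lemma 6 to a formula $\Phi$. If $\Phi$ is satisfiable, then
$$opt(S)<r2^{k+1}L|\mathcal O|\,q^{\eta k}.$$
If it is unsatisfiable, then
$$opt(S)\ge2^{-k-4}L|\mathcal O|\,q^{(1-1/r-\eta)k}.$$
For all large $q$ and all $k\ge1$, we have $e(S)\le(3rq)^k$, and the quotient of these two bounds is
$$\frac{q^{(\alpha+\varepsilon/2)k}}{32r\,4^k}\ge2^k(4rq)^{\alpha k}.\tag{6}$$

For the first statement, take $k=1$ and $q=\lfloor E/(3r)\rfloor$. The reduction takes polynomial time, and $e(S)\le E\le4rq$. The quotient (6) exceeds $E^\alpha$.

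For the second, we may assume $c\ge0$. Fix $q$, and take $k=\lceil(c+1)\log\log|\Phi|\rceil$. Then $n=|\Phi|^{O(\log\log|\Phi|)}$ and $\log^cn=o(2^k)$. For large formulas, a ratio $O(e(S)^\alpha\log^cn)$ is smaller than (6). An algorithm with this ratio would decide 3SAT in time $|\Phi|^{O(\log\log|\Phi|)}$. □

Theorem 1 gives the ratio $O(e(S)\log^2n)$ for any number of leaves. Applying Theorem 3 with $\varepsilon/2$ in place of $\varepsilon$ and with $r\ge2/\varepsilon$ shows that this power is also optimal.

**Theorem 4.** Let $0<\varepsilon<1$ and $c$ be constants. Unless $\mathrm{NP}\subseteq\mathrm{DTIME}(n^{O(\log\log n)})$, the tree inference from partial walks over three colors has no polynomial-time algorithm with ratio $O(e(S)^{1-\varepsilon}\log^cn)$.
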